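# A Short Proof of Nominal Performance Recovery under Measurement Noise for Disturbance Observers That Leave Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Shim stated that a Q-filter-based disturbance observer (DOB) meets any transient and steady state specification under sufficiently small measurement noise, provided that its time constant $\tau$ lies in a suitable open interval. Their proof tacitly assumes that the saturation in the DOB is inactive after a short initial layer. Under that assumption, we obtain the same conclusion from one exact identity and the variation-of-constants formula. We also prove that, for a large saturation level, the assumption holds if the filters are initialized without peaking or if the saturated fast loop is globally attractive. Some such hypothesis is unavoidable: a noise-free example satisfies all the stated assumptions of the original theorem and violates its conclusion for every $\tau$ and every large saturation level.

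## I. Introduction

The Q-filter-based disturbance observer (DOB) is an inner-loop controller that makes an uncertain plant imitate its nominal model. Without noise, singular perturbation theory shows that the imitation becomes arbitrarily accurate as the filter time constant $\tau$ decreases [2]–[4]. This property is known as *nominal performance recovery*.

Measurement noise, however, is amplified by a small $\tau$, as it is in high-gain observers [5]. Kim and Shim [1, Theorem 1] stated that any required performance is still attained on an open interval of $\tau$ if the noise is small enough. For Q-filters of order $l$, their proof uses a fast state of dimension $2l$, two Lyapunov functions, an invariant product set, the comparison lemma, and a convexity lemma.

This paper gives a shorter proof. A single state of dimension $l$ carries the whole estimation error, and its equation is exact whether or not the DOB saturates. Variation of constants then bounds the performance directly.

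**The statement in [1] needs a correction.** Its proof bounds the peaking transient by means of the saturation, but uses equations that hold only while the saturation is inactive. The theorem is false as printed (Proposition 1), because the DOB can fall into a persistent saturated oscillation. We prove its full conclusion, for the same plants, filters and noise, in each of three cases:

- (a) the saturated fast loop is globally attractive;
- (b) the filters are initialized without peaking;
- (c) the saturation is inactive after a short initial layer.

Case (c) contains every solution to which the argument of [1] applies. Cases (a) and (b) are conditions on the design and the initial state.

Several ingredients have precedents. Merging the two Q-filters appears in the reduced-order DOB of [6], and the polynomial form of the fast stability condition is from [2], [7]. Saturated fast loops were treated by circle or small-gain conditions in [3], [4], [8]; our example does not contradict those results. The example is a counterexample to the Kalman conjecture in the tradition of [9]–[11]. It uses a return map near a critical oscillator, as in [12], and a Fourier series from relay theory [13].

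Section II states the problem, and Section III derives the error equation. Section IV proves the main theorem, and Section V concludes. The counterexample, in Appendix B, is not used in the proof.

*Notation:* We write $[v_1;\cdots;v_n]$ for a stacked vector, $\hat{\mathbf e}_i$ for the $i$-th unit vector, and $\|\cdot\|$ for the Euclidean or induced norm. The matrix $A_i\in\mathbb R^{i\times i}$ has ones on its superdiagonal and zeros elsewhere. The function $\operatorname{sat}$ is the saturation at level 1. The initial time is $0$, and differential equations hold almost everywhere.

## II. Problem Formulation

### A. Plant and outer-loop controller

The setting is that of [1]. The plant is

$$
\begin{aligned}
\dot x&=A_\nu x+\hat{\mathbf e}_\nu\big(\phi^\top x+\psi^\top z+f_{\rm d}(x,z)+g(u+d)\big),\\
\dot z&=Sz+Gy,\qquad y=x_1,
\end{aligned}\tag{1}
$$

with $x\in\mathbb R^\nu$ and $z\in\mathbb R^{n-\nu}$. Here $S$ is Hurwitz, $f_{\rm d}$ is locally Lipschitz, and $g$ lies in an interval $[g^-,g^+]$ that excludes zero. The outer-loop controller receives the noisy output $y+v$:

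$$
\dot\theta=J\theta+K(r-y-v),\qquad u_{\rm r}=L\theta+D(r-y-v).\tag{2}
$$

The signals $d$ and $r$ are $C^1$ and bounded, with bounded derivatives.

The nominal model has parameters $\bar\phi,\bar\psi,\bar S,\bar G$ and $\bar g\ne0$, and no disturbances. Its state is $[x_{\rm n};\bar z_{\rm n}]$ and its output is $y_{\rm n}$. Its noise-free loop with (2), in which the controller state is $\theta_{\rm n}$, is asymptotically stable. Append $\dot z_{\rm n}=Sz_{\rm n}+Gy_{\rm n}$. Then $\chi_{\rm n}:=[x_{\rm n};\bar z_{\rm n};\theta_{\rm n};z_{\rm n}]$ obeys

$$
\dot\chi_{\rm n}=\mathbf A_{\rm s}\chi_{\rm n}+\mathbf Br,\qquad \mathbf A_{\rm s}\text{ Hurwitz}.
$$

### B. State space form of DOB

Both Q-filters equal $c(\tau s)/a(\tau s)$, where

$$
a(s)=s^l+a_{l-1}s^{l-1}+\dots+a_0,\qquad c(s)=c_{l-m}s^{l-m}+\dots+c_1s+a_0,
$$

with $a_i>0$, $c_i\ge0$ and $l\ge m>\nu$. Put

$$
T_\tau=\frac1{a_0}\sum_{i=0}^{l-1}a_i(\tau A_l)^i,\qquad
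C_\tau=\frac1{a_0}\hat{\mathbf e}_1^\top c(\tau A_l),\qquad
b(s)=\sum_{j=0}^\nu b_js^j:=s^\nu-\sum_{j=1}^\nu\bar\phi_js^{j-1}.
$$

The DOB with saturation level $\bar s$ is

$$
\begin{aligned}
\dot{\bar z}&=\bar S\bar z+\bar G(y+v),\\
\dot q&=A_lq-a_0\tau^{-l}T_\tau\hat{\mathbf e}_l(q_1-y-v),&
\bar gw&=C_\tau b(A_l)T_\tau^{-1}q-\bar\psi^\top\bar z,\\
\dot p&=A_lp+\hat{\mathbf e}_l\big(u-a_0\tau^{-l}\hat{\mathbf e}_1^\top T_\tau p\big),&
y_p&=a_0\tau^{-l}C_\tau p,\\
u&=u_{\rm r}-\hat d,&
\hat d&=\bar s\operatorname{sat}\big((w-y_p)/\bar s\big).
\end{aligned}\tag{3}
$$

The saturation is *inactive* when $|w-y_p|\le\bar s$. The initial states of (1)–(3) range over an arbitrary fixed bounded set.

### C. Performance metric and problem

Let $\chi:=[x;\bar z;\theta;z]$ and $e:=\chi-\chi_{\rm n}$, with $\chi_{\rm n}(0)=\chi(0)$. Write $u_0:=L\theta+D(r-y)$. Define the lumped disturbance $\delta$ and its estimation error $\tilde d$ by

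$$
g\delta:=(\phi-\bar\phi)^\top x+\psi^\top z-\bar\psi^\top\bar z+f_{\rm d}(x,z)+gd+(g-\bar g)u_0,
\qquad \tilde d:=\hat d-\delta .
$$

Thus $\delta$ is a locally Lipschitz function of $(\chi,r,d)$ alone. Substituting $u=u_0-\delta-(\tilde d+Dv)$ into (1) gives

$$
b(d/dt)\,y=\bar\psi^\top\bar z+\bar gu_0-g(\tilde d+Dv),\tag{4}
$$

$$
\dot e=\mathbf A_{\rm s}e-g\hat{\mathbf e}_\nu\tilde d+Nv,\qquad e(0)=0,\tag{5}
$$

where $N=[-gD\hat{\mathbf e}_\nu;\bar G;-K;0]$.

*Assumption 1:* The noise $v$ is measurable, and $|v(t)|\le\mu$ for all $t\ge0$.

*Problem 1:* Given $\varepsilon_{\rm T}>\varepsilon_{\rm U}>0$, find noise levels $\mu$ and time constants $\tau$ for which

$$
\|e(t)\|<\varepsilon_{\rm T}\quad\forall t\ge0,\qquad\qquad\limsup_{t\to\infty}\|e(t)\|<\varepsilon_{\rm U}.\tag{6}
$$

We write $\limsup$ because the limit need not exist.

## III. Error Dynamics and the Role of Saturation

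Set

$$
B:=a_0\hat{\mathbf e}_l,\qquad A:=A_l-B\hat{\mathbf e}_1^\top T_1,\qquad C:=C_1,\qquad \kappa:=g/\bar g-1,
$$

so that $(A,B,C)$ is the companion realization of $c/a$.

*Lemma 1:* Let $h:=\delta+\bar\psi^\top\bar z/\bar g$. Along every solution of (1)–(3), there is an absolutely continuous $\eta(t)\in\mathbb R^l$ such that

$$
w-y_p=\delta+C\eta,\qquad \tau\dot\eta=A\eta-\kappa B\tilde d+\omega,\tag{7}
$$

where

$$
\omega:=\big(\bar g^{-1}b(A/\tau)-\kappa DI\big)Bv-\tau\hat{\mathbf e}_1\dot h .
$$

There is a constant $k_\eta$, independent of $\tau\in(0,1]$, $\bar s$ and $v$, such that $\|\eta(0)\|\le k_\eta\tau^{-l}$. If $p(0)=0$ and $q_i(0)=x_i(0)$ for $i\le\nu$, then $\|\eta(0)\|\le k_\eta$.

*Proof:* See Appendix A. $\square$

While the saturation is inactive, (7) becomes

$$
\tilde d=C\eta,\qquad\tau\dot\eta=(A-\kappa BC)\eta+\omega.\tag{8}
$$

*Assumption 2:* The matrices $A$ and $A-\kappa BC$, equivalently the polynomials $a$ and $a+\kappa c$, are Hurwitz for all $g\in[g^-,g^+]$.

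This is equivalent to Assumption 2 of [1], as checked in Appendix A. Theorem 1 of [1] asserts that Assumptions 1–2 and a large $\bar s$ suffice to solve Problem 1. They do not.

*Proposition 1:* There are a system (1)–(3) satisfying Assumption 2, with $v\equiv0$, $x(0)=1$ and $p(0)=q(0)=0$, and a number $\varepsilon_0>0$ such that

$$
\sup_{t\ge0}\|e(t)\|\ge\varepsilon_0\qquad\text{for all }\tau>0\text{ and all }\bar s\ge1 .
$$

The same bound holds if the saturation is removed. Moreover, for each finite $\bar s\ge1$ and all sufficiently small $\tau$, $\limsup_{t\to\infty}\|e(t)\|\ge1/2$.

*Proof:* See Appendix B. $\square$

What is missing is a reason for the loop to enter the regime (8). Any one of the following conditions supplies it.

*Assumption 3:* At least one of (a)–(c) holds.

(a) Every solution of the following system tends to zero:

$$
\eta'=A\eta-\kappa B\operatorname{sat}(C\eta).\tag{9}
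$$

(b) The initial states satisfy $p(0)=0$ and $q_i(0)=x_i(0)$ for $i\le\nu$.

(c) A function $\mathsf t(\tau)\ge0$ with $\mathsf t(\tau)\to0$ as $\tau\to0$ is given, and the solutions considered are those on which the saturation is inactive for $t\ge\mathsf t(\tau)$.

In cases (a) and (b), set $\mathsf t\equiv0$. Condition (c) is implicit in [1], where the unsaturated equation for $e$ is used at all times after such a layer.

## IV. Nominal Performance Recovery under Noise

### A. Performance guarantee by variation of constants

Let $\rho:=\tau+\mu\tau^{-\nu}$.

*Theorem 1:* Let Assumptions 1–3 hold, and fix any sufficiently large $\bar s$. Given $\varepsilon_{\rm T}>\varepsilon_{\rm U}>0$, there is $\mu^*>0$ such that each $\mu<\mu^*$ admits numbers $0\le\underline\tau<\bar\tau$ for which (6) holds whenever $\tau\in(\underline\tau,\bar\tau)$.

More precisely, there is $k_*$, independent of $\tau$, $\mu$, $v$ and the initial state in the given bounded set, such that

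$$
\sup_{t\ge0}\|e(t)\|\le k_*\big(\rho+\tau|\ln\tau|+\mathsf t(\tau)\big),\qquad
\limsup_{t\to\infty}\|e(t)\|\le k_*\rho,\tag{10}
$$

provided that the first bound is less than 1.

*Proof:* Choose $k_0\ge1$ and $\lambda>0$ such that the matrix exponentials of $A$, $A-\kappa BC$ and $\mathbf A_{\rm s}$ have norm at most $k_0\exp(-\lambda t)$. The letter $k$ denotes constants that may depend on $\bar s$, but not on $\tau$, $\mu$, $v$ or the initial state.

We work on the maximal interval $[0,T)$ on which the solution exists and $\|e\|<1$. There $\chi$ is bounded, so $|\delta|\le\bar\delta$ for some $\bar\delta$ independent of $\bar s$, $\tau$ and $v$.

*Step 1: A priori bounds.* Let $\bar s\ge\max(1,2\bar\delta)$ and $\rho\le1$. Then $\tau\le1$, $\mu\le\rho$ and $|\tilde d|\le2\bar s$. By (5), $\|\dot\chi\|\le k$. Hence $|\dot h|\le k$ and

$$
\|\omega\|\le k\rho .
$$

From now on let $\rho$ be so small that $\|\omega\|\le1$. Variation of constants in (7) gives

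$$
\|\eta(t)\|\le k_0k_\eta\tau^{-l}\exp(-\lambda t/\tau)+\frac{k_0}{\lambda}\big(2|\kappa|\|B\|\bar s+1\big).
$$

Thus, for some $R$ independent of $\bar s$,

$$
\|\eta(t)\|\le R\bar s\qquad\text{for }t\ge t_1:=(l/\lambda)\,\tau|\ln\tau| .\tag{11}
$$

*Step 2: Leaving saturation.* We claim that, for large $\bar s$, the saturation is inactive for

$$
t\ge t_2:=t_1+\tau T_R+\mathsf t(\tau),
$$

where $T_R\ge0$ is a constant. In case (c) this is the hypothesis, with $T_R=0$.

In case (b), equation (8) gives $|w-y_p|\le\bar\delta+k_0\|C\|(k_\eta+1/\lambda)$ until the saturation level is first reached. If $\bar s$ exceeds this number, the level is never reached. Again take $T_R=0$.

In case (a), the origin of (9) is globally attractive, and it is locally exponentially stable by Assumption 2. It therefore attracts compact sets uniformly. Choose $T_R$ so that every solution of (9) starting in the ball of radius $R$ has $|C\eta|\le1/4$ at time $T_R$. Since

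$$
|\tilde d/\bar s-\operatorname{sat}(C\eta/\bar s)|\le2\bar\delta/\bar s,
$$

the function $\eta/\bar s$ solves (9), in the time $t/\tau$, up to a perturbation of norm at most $(2|\kappa|\|B\|\bar\delta+1)/\bar s$. For $t\ge t_2$, compare it on $[t-\tau T_R,t]$ with the solution of (9) that has the same starting point. By (11), that point lies in the ball. As (9) is globally Lipschitz, Gronwall's inequality gives $|C\eta(t)|\le\bar s/4+k_1$, with $k_1$ independent of $\bar s$. For $\bar s\ge4k_1$, we obtain $|w-y_p|\le\bar\delta+\bar s/2\le\bar s$.

*Step 3: The performance bound.* For $t\ge t_2$, (8) and (11) yield

$$
|\tilde d(t)|\le k\exp\big(-\lambda(t-t_2)/\tau\big)+k\rho .
$$

Before $t_2$ we have $|\tilde d|\le2\bar s$. Hence $|\tilde d|\le k\rho+\varphi$, where $\varphi\ge0$ tends to zero and $\int_0^\infty\varphi\le k(t_2+\tau)$. Variation of constants in (5) gives

$$
\|e(t)\|\le k\int_0^t\exp\big(-\lambda(t-s)\big)\big(\rho+\varphi(s)\big)\,ds\le k(\rho+t_2).\tag{12}
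$$

This is the first bound of (10) on $[0,T)$. Take $k_*$ so large that, whenever this bound is less than 1, $\rho$ is as small as Step 1 requires. Then $\|e\|$ stays away from 1. Also, $p$ and $q$ solve linear equations with bounded inputs, so they cannot escape in finite time. Thus $T=\infty$. Letting $t\to\infty$ in the integral in (12) gives the second bound of (10).

*Step 4: Choice of $\tau$.* Let $\varepsilon:=\min(\varepsilon_{\rm U},1)$. Choose $\bar\tau>0$ such that

$$
k_*\big(\tau+\tau|\ln\tau|+\mathsf t(\tau)\big)<\varepsilon/2\qquad\text{for all }\tau\in(0,\bar\tau),\tag{13}
$$

and put

$$
\underline\tau:=\Big(\frac{2k_*\mu}{\varepsilon}\Big)^{1/\nu},\qquad\mu^*:=\frac{\varepsilon\,\bar\tau^{\,\nu}}{2k_*}.\tag{14}
$$

If $\mu<\mu^*$, then $\underline\tau<\bar\tau$. For $\tau$ between them, (10) gives $\sup_t\|e(t)\|<\varepsilon$, which implies both parts of (6). $\blacksquare$

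### B. Explicit design guideline

Equations (13)–(14) are the design rule. The upper end $\bar\tau$ does not depend on the noise, and the lower end is proportional to $\mu^{1/\nu}$. As in [1], the constants depend on the plant. For small $\mu>0$, the choice $\tau=\mu^{1/(\nu+1)}$ gives a steady state error $O(\mu^{1/(\nu+1)})$, the same order as the optimized bound in [1].

*Corollary 1:* Under the hypotheses of Theorem 1, the lower end $\underline\tau$ in (14) vanishes exactly when $\mu=0$. In that case (6) holds for all $\tau\in(0,\bar\tau)$.

*Proof:* This is immediate from (14) and Step 4. $\square$

*Remark 1:* Assumption 3(a) involves only the filter coefficients and $g/\bar g$. By the circle criterion, it holds if $A$ is Hurwitz and $1+\kappa\operatorname{Re}\big(c(j\Omega)/a(j\Omega)\big)>0$ for all real $\Omega$.

It also follows from Assumption 2 when $l\le3$. Since $m\ge2$, the Routh–Hurwitz inequalities for $a+\ell\kappa c$ are then affine in $\ell$. Hence $A-\ell\kappa BC$ is Hurwitz for all $\ell\in[0,1]$. In dimension at most three, this implies global asymptotic stability for every nonlinearity that vanishes at zero and has slope in $[0,1]$ (Barabanov [10]; see also [14]). For such filters, Theorem 1 needs only Assumptions 1–2.

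## V. Concluding Remarks

The estimation error of a Q-filter DOB obeys the exact equation (7), which has the order of one Q-filter. Once the saturation is inactive, nominal performance recovery under bounded noise follows by variation of constants. Stability of the linear fast loop does not by itself ensure that the saturation becomes inactive. For filters of high order with arbitrary initial states, the saturated loop (9) should be checked as well.

## Appendix

### A. Proof of Lemma 1

The definitions and the inequality $m>\nu$ give

$$
A\hat{\mathbf e}_1=-B,\qquad C\hat{\mathbf e}_1=1,\qquad CA^jB=0\ \ (j<\nu),\qquad CA^j=CA_l^j\ \ (j\le\nu).\tag{15}
$$

Let $\Lambda:=\operatorname{diag}(1,\tau,\dots,\tau^{l-1})$. Then $A_l\Lambda=\tau\Lambda A_l$, $\Lambda T_\tau=T_1\Lambda$ and $C_\tau=C\Lambda$. Also, $T_\tau$ commutes with $A_l$. In the variables $\xi_0:=\Lambda T_\tau^{-1}q$ and $\zeta:=a_0\tau^{-l}\Lambda p$, the filters in (3) therefore read

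$$
\begin{aligned}
\tau\dot\xi_0&=A\xi_0+B(y+v),&\bar gw&=Cb(A/\tau)\xi_0-\bar\psi^\top\bar z,\\
\tau\dot\zeta&=A\zeta+Bu,&y_p&=C\zeta .
\end{aligned}
$$

Define $\xi_j:=(A\xi_{j-1}+Bx_j)/\tau$ for $1\le j\le\nu$. These would be the derivatives of $\xi_0$ if there were no noise. Since $x_j=y^{(j-1)}$, induction on $j$ and (15) give

$$
\tau\dot\xi_j=A\xi_j+By^{(j)}+(A/\tau)^jBv,\qquad C\xi_j=C(A/\tau)^j\xi_0 .
$$

The noise is never differentiated here. Now set

$$
\eta:=\bar g^{-1}\sum_{j=0}^\nu b_j\xi_j-\zeta-\hat{\mathbf e}_1h .\tag{16}
$$

Then $C\eta=w-y_p-\delta$, and

$$
\tau\dot\eta=A\eta+B\big(\bar g^{-1}b(d/dt)y-u-h\big)+\bar g^{-1}b(A/\tau)Bv-\tau\hat{\mathbf e}_1\dot h .
$$

By (4), the expression in parentheses equals $-\kappa(\tilde d+Dv)$. This proves (7).

At $t=0$ we have $T_1\xi_0=\Lambda q$, so $\xi_j=O(\tau^{-j})$, while $\zeta=O(\tau^{-l})$. This gives the first bound on $\eta(0)$. For the second, write the recursion as

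$$
\tau T_1\xi_j=A_lT_1\xi_{j-1}+T_1B\big(x_j-\hat{\mathbf e}_1^\top T_1\xi_{j-1}\big).
$$

If $q_j(0)=x_j(0)$ for $j\le\nu$, induction gives $T_1\xi_j(0)=\Lambda A_l^jq(0)$, which is bounded. If $p(0)=0$, then $\zeta(0)=0$. $\square$

*Agreement with Assumption 2 of [1].* The matrix required to be Hurwitz there can be written as

$$
\mathbf A_{\rm f}=\operatorname{diag}(T_1AT_1^{-1},A)+[g\hat{\mathbf e}_\nu;-\hat{\mathbf e}_l]\,CW,\qquad
W:=\begin{bmatrix}\bar g^{-1}A^\nu T_1^{-1}&-a_0I\end{bmatrix}.
$$

From $T_1AT_1^{-1}=A_l-T_1B\hat{\mathbf e}_1^\top$ we get $A^\nu T_1^{-1}\hat{\mathbf e}_\nu=-B$, and hence $W\mathbf A_{\rm f}=(A-\kappa BC)W$. The map $W$ is onto. Its kernel is a graph over the first block, on which $\mathbf A_{\rm f}$ acts as $T_1AT_1^{-1}$. So the spectrum of $\mathbf A_{\rm f}$ is the union of those of $A$ and $A-\kappa BC$.

### B. Proof of Proposition 1

*The system.* Let $\alpha=\sqrt{0.34}$ and $\beta=0.01$. For a small $\gamma>0$, fixed below, put

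$$
F(s)=\frac{\beta}{s^2+\gamma^2s+1}+\frac{\beta}{(s+\alpha)^3},\qquad\kappa=F(0)\approx0.06,\qquad\frac ca=\frac F\kappa .
$$

This filter has positive coefficients, $l=5$ and $m=2$. Take $\bar g=1$, $[g^-,g^+]=[1-\kappa,1+\kappa]$ and $g=1+\kappa$.

For $0<\Omega<\sqrt3\alpha$, both terms of $F(j\Omega)$ have negative imaginary part. For $\Omega=0$ and for $\Omega\ge\sqrt3\alpha$, we have $|F(j\Omega)|\le\beta(50+\alpha^{-3})<1$. So for $|\ell|\le1$, the monic polynomial $a+\ell\kappa c=a(1+\ell F)$ has no imaginary root, and it is Hurwitz by continuity in $\ell$. Assumption 2 holds.

Let the plant be $\dot x=-x+g(u+1)$ with $x(0)=1$, and let the nominal model be $\dot x_{\rm n}=-x_{\rm n}+u_{\rm n}$. Take the zero outer-loop controller, $v\equiv0$ and $p(0)=q(0)=0$. Then $\delta=h=1$ and $\omega=0$. Primes will denote derivatives in $\vartheta=t/\tau$. With $\hat\eta:=\eta+\hat{\mathbf e}_1$, equations (5), (7) and (16) give

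$$
\dot e=-e+g(1-\hat d),\qquad
\hat\eta'=A\hat\eta+B(g-\kappa\hat d),\qquad
\hat d=\bar s\operatorname{sat}(C\hat\eta/\bar s),\tag{17}
$$

with $\hat\eta(0)=B/\tau$. Put $M:=1/(\tau\bar s)$. Steps 1–4 treat large $M$, and Step 5 treats the rest.

*Step 1: A large oscillation.* Let $\sigma_0:=g/\bar s\in(0,2]$. In partial-fraction coordinates for $(\hat\eta-g\hat{\mathbf e}_1)/\bar s$, the fast equation is

$$
X''+\gamma^2X'+X=-\beta\mathsf u,\qquad(d/d\vartheta+\alpha)^3Y=-\beta\mathsf u,
$$

where $\mathsf u=\hat d/\bar s=\operatorname{sat}\sigma$ and $\sigma=X+Y+\sigma_0$. Up to a bounded vector, the initial state has $X'=Y''=\beta M/\kappa$ and all other components zero.

Since $|\mathsf u|\le1$, the state $Z:=[Y;Y';Y'']$ stays in a fixed ball, independent of $\gamma$, after time $(2/\alpha)\ln M+O(1)$. At that time the amplitude of $X$ is at least a positive multiple of $M^{1-\gamma^2/\alpha}$, minus $O(\ln M)$. Define

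$$
E:=\tfrac12(X^2+X'^2)+\beta\int_0^\sigma\operatorname{sat},\qquad\text{so that}\qquad E'=-\gamma^2X'^2+\beta\mathsf uY' .\tag{18}
$$

For large $M$, uniformly in $\sigma_0$, the solution thus reaches an upward zero of $\sigma$ with $Z$ in the ball and $E$ as large as we wish.

*Step 2: The half-turn map.* Follow the solution from an upward zero of $\sigma$ to the next zero. Then reverse the signs of $X$, $Z$ and $\sigma_0$, which gives an upward zero again. By (18), the new energy is

$$
E^+=(1-\gamma^2\mathsf J)E+\mathsf K,\qquad \mathsf J:=\frac1E\int X'^2,\qquad\mathsf K:=\beta\int\mathsf uY',\tag{19}
$$

where the integrals are over the half-turn. Let $Z^+$ be the new value of $Z$, let $\mathsf I:=\int\mathsf u$, and let $\mathsf r:=(2E)^{-1/2}$ at the start.

We claim that $Z^+,\mathsf I,\mathsf J,\mathsf K$ and the duration are smooth functions of $(\mathsf r,\gamma,Z,\sigma_0)$ near $\mathsf r=\gamma=0$, for $Z$ in the ball and $|\sigma_0|\le2$. Use the variable $\tilde X:=\mathsf rX$. It starts from $\tilde X=-\mathsf r(Y+\sigma_0)$ and $\tilde X'=(1-\tilde X^2)^{1/2}$, and the half-turn has three arcs.

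- On the first and last arcs, $0\le\sigma\le1$. Take $\sigma$ as the independent variable, with $d\vartheta/d\sigma=\mathsf r/(\tilde X'+\mathsf rY')$. The denominator is near $\pm1$, so these passages are smooth and reduce to the identity at $\mathsf r=0$.
- On the middle arc, $\mathsf u=1$ and the equations are affine. The arc ends at the simple zero of $\tilde X+\mathsf r(Y+\sigma_0-1)$ near $\vartheta=\pi$, so the implicit function theorem applies.

This proves the claim. At $\mathsf r=0$ none of these functions depends on $\sigma_0$. Their derivatives with respect to $\sigma_0$ are therefore $O(\mathsf r)$.

At $\mathsf r=\gamma=0$, we have $\tilde X=\sin\vartheta$ and $\mathsf u=1$ on $(0,\pi)$. Hence $\mathsf J=\pi$, and $Z\mapsto Z^+$ is an affine contraction in a suitable norm, which we use for $Z$ from now on. Its fixed point $Z^*$ is the state at $\vartheta=0$ of the periodic response to $\mathsf u=\operatorname{sgn}\sin\vartheta$. The Fourier series of this square wave gives the value of $\mathsf K$ at $Z^*$:

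$$
\mathsf K^*=-2\beta Y(0)=\frac{8\beta^2}{\pi}\sum_{i=1,3,5,\dots}\frac{i^2-3\alpha^2}{(i^2+\alpha^2)^3}>0 .
$$

Indeed, the first term of the sum exceeds $-0.009$, the second exceeds $0.009$, and the others are positive.

*Step 3: The oscillation persists.* In this step and the next, the constants are independent of $\gamma$, $\tau$ and $\bar s$, and $\gamma$ is small. While $\gamma^2E\ge\mathsf K^*/(2\pi)$, we have $\mathsf r=O(\gamma)$. The contraction then brings $Z$ within $O(\gamma)$ of $Z^*$ in a number of half-turns depending only on $\gamma$, and keeps it there. If $M\ge M_0(\gamma)$, the lower bound on $E$ holds during these first half-turns, by Step 1 and (19). Afterwards,

$$
E^+=\big(1-\pi\gamma^2+O(\gamma^3)\big)E+\mathsf K^*+O(\gamma).
$$

This recursion preserves $\gamma^2E\ge\mathsf K^*/(2\pi)$ and eventually gives $\gamma^2E\le2\mathsf K^*/\pi$.

*Step 4: The mean of $\hat d$ is small.* Let $\Delta$ denote the difference between consecutive half-turns. Eventually $|\Delta\mathsf r|\le k\gamma^3|\Delta E|$, and the offset alternates between $\pm\sigma_0$. Put $U:=\limsup|\Delta E|$ and $V:=\limsup\|\Delta Z\|$, both of which are finite. By Step 2,

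$$
V\le k(\gamma^3U+\gamma\sigma_0),\qquad
\limsup\big(|\Delta\mathsf I|+|\Delta\mathsf J|+|\Delta\mathsf K|\big)\le k(\gamma^3U+V+\gamma\sigma_0),
$$

where the first inequality uses the contraction in $Z$. Taking differences in (19), with $\mathsf J\ge1$ and $\gamma^2E\le k$, gives

$$
U\le(1-\gamma^2)U+k(\gamma^3U+\gamma\sigma_0).
$$

For small $\gamma$ it follows that $\gamma^2U\le k\gamma\sigma_0$, and hence $\limsup|\Delta\mathsf I|\le k\gamma\sigma_0$.

With the original signs restored, the integral of $\mathsf u$ over two consecutive half-turns is $\pm\Delta\mathsf I$. Their total duration is near $2\pi$. Therefore

$$
\limsup_{t\to\infty}\Big|\frac1t\int_0^t\hat d\,\Big|\le k\gamma\sigma_0\bar s=k\gamma g .
$$

Now fix $\gamma$ so small that all of the above holds and $k\gamma g\le1/2$. Since $e$ is bounded, averaging the first equation of (17) gives $\limsup_{t\to\infty}e(t)\ge g/2>1/2$ whenever $M\ge M_0$.

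*Step 5: The case $M\le M_0$.* This includes the unsaturated DOB, for which $M=0$. Let $H$ be the step response of $c/(a+\kappa c)$. It satisfies $H(0)=H'(0)=0$, and $H'$ and $H''$ are bounded. Until the saturation first acts, (17) gives

$$
\hat d(t)=\tau^{-1}H'(t/\tau)+gH(t/\tau),\qquad|\hat d(t)|\le k(1+\tau^{-1})\,t/\tau .\tag{20}
$$

With this $k$, choose $0<\vartheta_0<1/(2kM_0)$ such that $H(\vartheta_0)\neq0$. For $\tau\le1$, the saturation is inactive on $[0,\vartheta_0\tau]$, because $\bar s\ge1/(M_0\tau)$. Hence

$$
e(\vartheta_0\tau)=-gH(\vartheta_0)+O(\tau),
$$

which is bounded away from zero for all $\tau$ below some $\tau_0>0$.

For $\tau\ge\tau_0$, (20) gives $|\hat d|\le1/2$ on an interval $[0,t_*]$, with $t_*>0$ independent of $\tau$ and $\bar s\ge1$. Then $e(t_*)\ge(1-\exp(-t_*))/2$.

The least of the three lower bounds in Steps 4–5 serves as $\varepsilon_0$. $\square$
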